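# Forecasting the Effects of Multi-Day Interventions: The Price of Time-Dependent Confounding for a Binary Treatment Summary

Claude

*Autonomous unpublished manuscript*

## Abstract

To forecast the effect of a multi-day intervention, Forastiere, Li and Baccini assume that a treatment history affects each unit's outcome only through a binary summary. We study what time-dependent confounding costs under this assumption. We take the transport step as given and consider $n$ independent treatment windows, with bounded outcomes, finite-valued covariates, sequential ignorability, positivity, and a known law of covariates and treatments.

A backward recursion gives the exact asymptotic minimax risk for every summary. Suppose further that the confounder is a one-lag Markov process with bounded influence on the treatment odds and on its own next value, and that neither level of the summary is rare. Then the risk is polynomially small in $n$, uniformly over all summaries and all window lengths. If the summary assumption is imposed only on marginal distributions, as in a marginal structural model, designs in the same class require a sample exponential in the window length.

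For central thresholds on cumulative dose in homogeneous irreducible Markov designs, we prove matching upper and lower bounds with a phase transition. Let $r\in(0,1)$ be the share of the dose variance due to covariate innovations, and let $P_0,P_1$ be the limiting probabilities of the two levels. As first the window length and then $n$ tend to infinity, the minimax mean squared error is asymptotic to $\{P_0^{-1/(1-2r)}+P_1^{-1/(1-2r)}\}/n$ if $r<1/2$. If $r\ge1/2$, it is $n^{-2(1-r)+o(1)}$ and the root-$n$ rate is unattainable.

## 1. Introduction

### 1.1 Background

A restriction that lasts for weeks results from many decisions, each taken in view of conditions that earlier decisions helped to create. To forecast the effect of imposing it again, one must first extract its past effect from such data. Forastiere, Li and Baccini (2024), henceforth FLB, give a potential outcomes framework for these forecasts. Their Assumption 4 says that the treatments in a carry-over window act on a unit's outcome only through a binary summary, such as whether a given number of days were treated. Their results concern identification, and they leave more efficient estimation to future work.

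The usual tools for time-dependent confounding are the g-formula (Robins 1986) and inverse probability weighting for marginal structural models (Robins, Hernán and Brumback 2000). The weights are products over days, and their variance typically grows exponentially with the window length. Known remedies shorten the relevant history (Neugebauer et al. 2007), change the estimand (Kennedy 2019), or assume that outcomes are Markov in an observed state (Liu et al. 2018; Kallus and Uehara 2020). Structural nested models instead posit a form for the effect (Robins 1994).

Étiévant and Viallon (2018) study identification with summaries of exposure histories. When all treatments are assigned at once, one can weight by the probability of the summary alone (Aronow and Samii 2017; Saito and Joachims 2022). That weight is generally invalid when covariates arrive between assignments. Recent work on causal forecasting (Parikh et al. 2026; Shen 2026) addresses the passage from one period to another, which is a separate step. We know of no earlier risk bound under time-dependent confounding that is uniform over summaries and window lengths.

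### 1.2 Objectives

We ask how far estimation can be improved under FLB's summary assumption, with no other restriction on the bounded outcome. We obtain the exact asymptotic minimax constant for a given window, a bound that is uniform over windows and summaries for mixing confounders, and the sharp exponent for dose thresholds. The last result shows that a parametric rate is possible in long windows exactly when covariate innovations account for less than half of the variance of the dose.

Several ingredients are borrowed.

- Our recursion has the form of the series and parallel laws of electrical networks (Lyons and Peres 2016). A similar duality underlies variance-optimal martingale measures (Schweizer 1996).
- Lemma 3 is a reverse hypercontractive inequality. Its symmetric binary case is due to Borell (1982); see also Mossel, Oleszkiewicz and Sen (2013). Gautier, Hein and Tudisco (2020) apply Birkhoff's coefficient twice, as we do, to study forward norms.
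- The Itô calculation for dose thresholds follows the pattern of Neveu's (1976) proof of hypercontractivity.
- Slow rates from heavy-tailed weights are familiar for a single treatment (Khan and Tamer 2010; Dorn 2025). The threshold one half also arises for a single probit treatment with a Gaussian covariate, and our exponent lower bound adapts that mechanism. The additional difficulty here is to attain the exponent with weights that cannot anticipate later covariates.

Section 2 gives the set up and Section 3 an example. Section 4 treats a given window and Section 5 long windows. Section 6 examines two of the assumptions, and Section 7 concludes. Proofs are in the Appendix.

## 2. Notation and Set Up

FLB's forecast averages a historical effect over the future distribution of the history preceding the treatment window. We grant this step: that distribution is known, and the effect within each stratum of pre-window history is stable over time. We then work within one stratum. Our lower bounds therefore apply to forecasting even when the future is an independent replicate of the past.

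A window has $m$ days, where $m=K+1$ in FLB's notation. We observe $n$ independent copies of
$$V_1,Z_1,\dots,V_m,Z_m,Y.$$
Here $V_t$ is a finite-valued covariate, which may include lagged outcomes and may be affected by earlier treatments, and $Z_t\in\{0,1\}$ is the treatment. Bars denote histories. Put
$$\mathcal G_t=\sigma(\bar V_t,\bar Z_{t-1}),\qquad \mathcal F_t=\sigma(\bar V_t,\bar Z_t),\qquad e_t(z)=P(Z_t=z\mid\mathcal G_t),$$
with $\mathcal F_0$ trivial. We call the law of $(\bar V_m,\bar Z_m)$ the *design*. For a known nonconstant $h:\{0,1\}^m\to\{0,1\}$, let $D=h(\bar Z_m)$ and $P_d=P(D=d)$.

**Assumption 1 (Binary summary).** *There are variables $Y(0),Y(1)\in[-1,1]$ such that the potential outcome under $\bar z$ is $Y(h(\bar z))$, and $Y=Y(D)$.*

**Assumption 2 (Sequential ignorability and positivity).** *For all $t$, $d$ and $z$, we have $Y(d)\perp Z_t\mid\mathcal G_t$ and $e_t(z)>0$.*

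The target is $\theta=\theta_1-\theta_0$, where $\theta_d=EY(d)$. The design is known, except in Section 6.2. The minimax risk is
$$\mathcal R_n=\inf_{\hat\theta}\ \sup E(\hat\theta-\theta)^2,$$
where the supremum is over all laws with the given design that satisfy Assumptions 1 and 2.

Call an $\mathcal F_m$-measurable variable $W$ *treatment-driven* if $E[W\mid\mathcal G_t]=E[W\mid\mathcal F_{t-1}]$ for all $t$. Call an $\mathcal F_m$-measurable $g$ *covariate-driven* if $E[g\mid\mathcal F_t]=E[g\mid\mathcal G_t]$ for all $t$. Their Doob martingales move at different steps of the filtration $\mathcal F_0\subset\mathcal G_1\subset\mathcal F_1\subset\cdots$. Martingale increments are orthogonal, so
$$E[Wg]=EW\cdot Eg.\tag{1}$$
By Assumption 2, $E[Y(d)\mid\mathcal F_m]$ is covariate-driven. Hence
$$E[WY(d)]=\theta_d\quad\text{for every treatment-driven }W\text{ with }EW=1.\tag{2}$$

Such a $W$ is an *admissible weight* for level $d$ if it is nonnegative and vanishes off $\{D=d\}$. In that case $E[WY]=\theta_d$. Equivalently, $W=\prod_t\pi_t(Z_t)/e_t(Z_t)$ for a dynamic stochastic regime $\pi$ that ends in $\{D=d\}$ with probability one.

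*Remark 1.* FLB require ignorability for $Y(d)$ only at histories from which $D=d$ can still be reached. Our upper bounds also hold under that version. Off $\{D=d\}$, replace $Y(d)$ by its conditional mean given the history at the first time $D=d$ becomes impossible. This changes neither the data nor $\theta_d$, and it restores (2).

## 3. A Motivating Example: A Restriction in Force on Most Days

Let $m$ be odd and let $D$ indicate treatment on a majority of days. Each $V_t$ is a fair sign independent of the past, representing a bad or a good epidemic report. Let
$$e_t(1)=(1+\rho V_t)/2,\qquad 0<\rho<1.$$
The treatment path is then uniform on $\{0,1\}^m$, and $P_0=P_1=1/2$. Three natural analyses fail.

*Ignoring the covariates in the window is biased.* Take $m=3$ and $Y(0)=Y(1)=V_2$. Then $\theta=0$, but $E[Y\mid D=1]-E[Y\mid D=0]=\rho$. This example extends to a stationary process, which satisfies FLB's temporal transportability assumptions. The outcome factor in their Proposition 3 conditions only on $D$ and the pre-treatment history. That proposition therefore needs a further hypothesis that excludes confounding inside the window.

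*Standardizing over all of them is biased.* Take $m=3$, $Y(0)=0$ and $Y(1)=U$, where $U$ is a latent fair sign and $V_2=U(2Z_1-1)$. The design is unchanged and $\theta=0$. Given $D=1$ and $\bar V_3$, the odds of $Z_1=1$ are
$$\frac{e_1(1)}{e_1(0)}\Big\{\frac1{e_2(1)}+\frac1{e_3(1)}-1\Big\}.$$
They decrease in $V_2$, so $E\{E[Y\mid D=1,\bar V_3]\}<0$.

*Stabilized weighting is unbiased but noisy.* The stabilized weight $2\cdot\mathbb I(D=d)\prod_t\{2e_t(Z_t)\}^{-1}$ has second moment $2(1-\rho^2)^{-m}$. For $m=31$ and $\rho=1/2$, this is about $14{,}900$.

For $\rho=1/2$, Proposition 2 gives an admissible weight whose second moment is at most $4$, for every odd $m$. Proposition 3 shows that $4$ is the best constant. Without confounding it would be $2$.

## 4. Assessing the Impact in a Given Window

Fix $d$ and set $C_m=\mathbb I(D=d)$. For $t=m,\dots,1$, define
$$C_t^-=E[C_t\mid\mathcal G_t],\qquad C_{t-1}=\frac{1}{E[1/C_t^-\mid\mathcal F_{t-1}]},\tag{3}$$
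with $1/0=\infty$ and $1/\infty=0$. The recursion takes an arithmetic mean over each treatment and a harmonic mean over each covariate. Let $J_d=1/C_0$. In products of ratios we use the convention $0/0=1$.

**Proposition 1 (Exact minimax constant).** *Under Assumptions 1 and 2, for every design and summary, $W_d=\prod_tC_t/C_t^-$ is the unique admissible weight of smallest second moment, and $EW_d^2=J_d<\infty$. Moreover,*
$$\mathcal R_n\le\frac{J_0+J_1}{n}\quad\text{for all }n,\qquad \lim_{n\to\infty}n\mathcal R_n=J_0+J_1.$$

The upper bound is achieved by the sample mean of $(W_1-W_0)Y$, and the lower bound covers all estimators. Replacing the harmonic means in (3) by arithmetic means would give $C_0=P_d$. Thus $J_dP_d\ge1$ is the exact variance inflation due to confounding inside the window.

## 5. Assessing the Impact in Long Windows

### 5.1 Arbitrary summaries

**Assumption 3 (Bounded confounding and persistence).** *There are finite constants $\Gamma,\Lambda\ge1$ such that, for every $t$ and every treatment history:*

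**Part A.** *Given $\bar Z_{t-1}$, the propensity $e_t(z\mid v)$ depends on the covariates only through $V_t=v$. The odds $e_t(1\mid v)/e_t(0\mid v)$ vary over $v$ by a factor of at most $\Gamma$.*

**Part B.** *Given $\bar Z_t$, the probability $P(V_{t+1}=v'\mid\mathcal F_t)=Q_t(v,v')$ depends on the covariates only through $V_t=v$. It satisfies $Q_t(v,v')\le\Lambda Q_t(\tilde v,v')$ for all $v,\tilde v,v'$.*

Both kernels may depend arbitrarily on time and on past treatments, so feedback from treatments to confounders is unrestricted. The assumption concerns only the design. The outcome may still depend on the whole covariate history and on latent variables.

Put
$$\rho=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad M_t=P(D=d\mid\bar Z_t).$$
The example of Section 3 has $\Lambda=1$ and this value of $\rho$.

**Proposition 2 (Bounds uniform in the window length).** *Suppose Assumptions 1–3 hold. Let $m$ and $h$ be arbitrary, and let $1<s\le2$.*

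*(a) If $s(s-1)\Gamma^2(\Gamma-1)^2\Lambda^4\le1$, there are admissible weights with $EW_d^s\le P_d^{1/2-s}$.*

*(b) If $\Lambda=1$ and $p=1-s\rho^2>0$, then*
$$W_d=\prod_{t=1}^m\frac{M_t^{1/p}}{E[M_t^{1/p}\mid\mathcal G_t]}\tag{4}$$
*is admissible, and $EW_d^s\le P_d^{-(s-1)/p}$.*

*In either case, if $A$ is the larger of the bounds for $d=0,1$, then*
$$\mathcal R_n\le8A^{2/s}n^{-2(s-1)/s}.\tag{5}$$

The condition in (a) always holds for some $s>1$. Thus a given accuracy requires a sample size that depends only on $\Gamma$, $\Lambda$ and $\min_dP_d$.

### 5.2 Thresholds on cumulative dose

We now replace Assumption 3 by time homogeneity.

**Assumption 4 (Homogeneous design).** *The design consists of the first $m$ days of a fixed process with*
$$P(Z_t=z\mid\mathcal G_t)=e(z\mid V_t),\qquad P(V_{t+1}=v'\mid\mathcal F_t)=Q(v'\mid V_t,Z_t).$$
*The finite Markov chain $(V_t)$ is irreducible.*

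The state may contain finitely many lags, and its initial law is arbitrary. Let $\mu$ be the stationary mean of $Z_t$. Let $u$ solve the Poisson equation
$$u(v)=\sum_ze(z\mid v)k(v,z),\qquad k(v,z)=z-\mu+\sum_{v'}Q(v'\mid v,z)u(v').$$
By irreducibility, a solution exists and is unique up to a constant. Define the covariate and treatment innovations
$$a_t=u(V_t)-E[u(V_t)\mid\mathcal F_{t-1}],\qquad b_t=k(V_t,Z_t)-u(V_t).$$
Since $b_t+a_{t+1}=Z_t-\mu+u(V_{t+1})-u(V_t)$,
$$\sum_{t\le m}(Z_t-\mu)=\sum_{t\le m}a_t+\sum_{t\le m}b_t+O(1).\tag{6}$$
Let $\sigma_V^2$ and $\sigma_Z^2$ be the stationary variances of $a_t$ and $b_t$. Put
$$\sigma^2=\sigma_V^2+\sigma_Z^2,\qquad r=\sigma_V^2/\sigma^2.$$
Write $\Phi$ for the standard normal distribution function.

**Proposition 3 (Phase transition).** *Suppose Assumptions 1, 2 and 4 hold and $\sigma_V,\sigma_Z>0$. Fix $c\in\mathbb R$ and let*
$$D=\mathbb I\Big(\sum_{t\le m}Z_t\ge m\mu+c\sigma\sqrt m\Big).$$
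*Let $\underline{\mathcal R}_n$ and $\overline{\mathcal R}_n$ be the lower and upper limits of $\mathcal R_n$ as $m\to\infty$. As $n\to\infty$:*

*(a) If $r<1/2$, both $n\underline{\mathcal R}_n$ and $n\overline{\mathcal R}_n$ converge to*
$$\Phi(c)^{-1/(1-2r)}+\Phi(-c)^{-1/(1-2r)}.$$

*(b) If $r\ge1/2$, both $\underline{\mathcal R}_n$ and $\overline{\mathcal R}_n$ equal $n^{-2(1-r)+o(1)}$, and $n\underline{\mathcal R}_n\to\infty$.*

*Remark 2 (Proposition 2(b) is sharp).* The design of Section 3 has $r=\rho^2$. For $\rho^2<1/2$, Propositions 1 and 2(b) give $n\mathcal R_n\le\sum_dP_d^{-1/(1-2\rho^2)}$. Dose thresholds attain this bound in the limit, at every value of $P_1$.

Now fix $\Gamma>1$ and $\Lambda=1$. Take the supremum of $\mathcal R_n$ over all designs satisfying Assumption 3, all $m$, and all summaries with $\min_dP_d\ge1/4$. By Propositions 2(b) and 3, it equals
$$n^{-\min\{1,\,2(1-\rho^2)\}+o(1)}.$$
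It is $O(1/n)$ if and only if $\rho^2<1/2$, that is,
$$\Gamma<17+12\sqrt2\approx34.$$

*Remark 3 (Persistence and feedback).* Keep the propensities of Section 3, but let $E[V_{t+1}\mid\mathcal F_t]=\kappa V_t-\beta(2Z_t-1)$ with $|\kappa|+|\beta|<1$. Then $u(v)=\rho v/\{2(1-\kappa+\rho\beta)\}$, and
$$\frac r{1-r}=\frac{\rho^2(1-\kappa^2-\beta^2+2\kappa\beta\rho)}{(1-\rho^2)(1-\kappa)^2}.$$
For $\beta=0$ and $\kappa\ge0$, this equals $\Lambda\rho^2/(1-\rho^2)$ with $\Lambda=(1+\kappa)/(1-\kappa)$. The root-$n$ rate is then lost as soon as $(\Lambda+1)\rho^2\ge1$, so weak but persistent confounding is enough. Since $r\to1$ as $\Lambda\to\infty$ or $\Gamma\to\infty$, neither bound in Assumption 3 can be dropped.

## 6. Potential Issues Invalidating the Bounds

### 6.1 A summary assumption on marginal distributions only

Suppose that Assumption 1 is weakened to a marginal structural model. Each path $\bar z$ has its own potential outcome $Y(\bar z)\in[-1,1]$, which is sequentially ignorable, and $Y=Y(\bar Z_m)$. Only the *distribution* of $Y(\bar z)$ is required to be a function of $h(\bar z)$. The effect $\theta$ remains well defined and identified.

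**Proposition 4 (Exponential lower bound).** *In this model, with the design and summary of Section 3, every estimator has worst-case mean squared error at least $1/32$ whenever $n\le\frac12(1-\rho^2)^{-m/2}$.*

The unit-level form of FLB's assumption is therefore unnecessary for identification, but it reduces the required sample size by an exponential factor. No estimator can have the guarantee of Proposition 2 throughout the marginal model.

### 6.2 An estimated design

Let $\hat P$ be a design with positive propensities, either fixed or fitted on independent data. Consider its $2m$ conditional laws: those of $V_t$ given $\mathcal F_{t-1}$ and of $Z_t$ given $\mathcal G_t$. For each, take the largest divergence $\chi^2(\text{true}\,\|\,\text{fitted})$ over histories of positive probability. Let $\Delta/n$ be the sum of these $2m$ maxima.

**Proposition 5 (Estimated design).** *Suppose Assumptions 1 and 2 hold. Let $\hat W_0,\hat W_1$ be admissible under $\hat P$, with $s$th moments at most $A$ under $\hat P$, where $1<s\le2$. Conditionally on $\hat P$, the truncated estimator (7) built from these weights satisfies*
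$$E|\hat\theta-\theta|\le\sqrt8\,\big\{e^{\Delta/2}A^{1/s}n^{-(s-1)/s}+\sqrt{\Delta/n}\big\}.$$

For example, let $m\ge2$ and let Assumption 4 hold with all initial and transition probabilities positive. Empirical frequencies from $n$ further windows have error $O_P\{(nm)^{-1/2}\}$ for $e$ and $Q$, and $O_P(n^{-1/2})$ for the initial law. Hence $\Delta=O_P(1)$ uniformly in $m$. If $\min_dP_d$ is bounded below, the rate of Proposition 2(a) then holds in probability for every $s$ that satisfies its condition strictly.

## 7. Conclusions and Discussion

FLB's binary summary lets the analyst use any dynamic regime that ends at the desired level. Choosing that regime well can remove the exponential cost of a long window. Table 1 collects the results.

**Table 1.** Minimax mean squared error for a known design.

| Summary | Design | Risk | Result |
|---|---|---|---|
| Any | Any, fixed $m$ | $\sim(J_0+J_1)/n$ | Prop. 1 |
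| Any | Assumption 3, all $m$ | At most $8A^{2/s}n^{-2(s-1)/s}$ | Prop. 2 |
| Dose threshold | Assumption 4, $m\to\infty$, $0<r<1/2$ | $\sim\sum_dP_d^{-1/(1-2r)}/n$ | Prop. 3(a) |
| Dose threshold | Assumption 4, $m\to\infty$, $1/2\le r<1$ | $n^{-2(1-r)+o(1)}$ | Prop. 3(b) |
| Majority, marginal model | Section 3 | At least $1/32$ until $n$ is exponential in $m$ | Prop. 4 |

Some questions remain open. For general summaries with $\Lambda>1$ we prove a positive exponent, but we do not identify the best one. We do not determine the subpolynomial factor in Proposition 3(b), treat overlapping windows from one location, or account for error in the transport step. Finally, the weights may be expensive to compute for a general $h$. For dose thresholds under Assumption 4, recursion (3) needs only the day, the current state and the dose so far.

## Appendix: Proofs

### A.1 Two reductions

**Lemma 1 (Upper bounds).** *Let $W_0,W_1$ be treatment-driven with mean one. Suppose $E[|W_d|\,\mathbb I(D\ne d)]\le\eta$ and $E|W_d|^s\le A$, where $1<s\le2$. Then*
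$$\sqrt{\mathcal R_n}\le2\eta+\min\Big\{\sqrt8\,A^{1/s}n^{-(s-1)/s},\ \sqrt{(EW_0^2+EW_1^2)/n}\Big\}.$$

*Proof.* Let $[w]_\lambda$ be the truncation of $w$ to $[-\lambda,\lambda]$. Set $\hat\theta=\hat\theta_1-\hat\theta_0$, where
$$\hat\theta_d=\frac1n\sum_{i=1}^n[W_{d,i}]_\lambda\,\mathbb I(D_i=d)Y_i,\qquad\lambda=(nA)^{1/s}.\tag{7}$$
Put $y=A^{1/s}n^{-(s-1)/s}$. By (2), $\hat\theta_d$ has bias at most $\eta+\lambda^{1-s}A=\eta+y$. Its variance is at most $\lambda^{2-s}A/n=y^2$. Its root mean squared error is thus at most $\eta+\sqrt2\,y$, which gives the first bound.

Without truncation, $\hat\theta$ has bias at most $2\eta$. Its variance is at most $(EW_0^2+EW_1^2)/n$, because the two levels are disjoint events. ∎

**Lemma 2 (Lower bounds).**

*(a) Let $g$ be covariate-driven, with $|g|\le1$ and $nE[g^2\mathbb I(D=1)]\le1$. Then $\mathcal R_n\ge(Eg)^2/8$.*

*(b) Let $g_0,g_1$ be covariate-driven with mean one. Suppose that $E[g_d^2\mathbb I(D=d)]\le1/j_d$ for constants $j_d>0$, and that $j_0|g_0|+j_1|g_1|\le N$. Put $j=j_0+j_1$. For $n>N^4$,*
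$$n\mathcal R_n\ge\frac{j^2}{j/(1-N^2n^{-1/2})+10n^{-1/2}}.$$

*Proof.* Let $f_0,f_1$ be covariate-driven with $|f_0|+|f_1|\le1$. Define
$$P\{Y(0)=y_0,Y(1)=y_1\mid\mathcal F_m\}=\tfrac14(1+y_0f_0+y_1f_1),\qquad y_0,y_1\in\{-1,1\}.$$
These four probabilities are covariate-driven. Hence $(Y(0),Y(1))\perp Z_t\mid\mathcal G_t$, and the law belongs to the model. It has $\theta=Ef_1-Ef_0$, and $Y$ is a sign with conditional mean $f_D$.

For (a), compare $(f_0,f_1)=(0,0)$ with $(0,g)$. Write $E_0,E_1$ for the respective expectations. The sample likelihood ratio has second moment $\{1+E[g^2\mathbb I(D=1)]\}^n\le e$ under the first law. If an estimator has risk at most $R$ under both laws, Cauchy–Schwarz gives
$$|Eg|\le E_1|\hat\theta-Eg|+E_1|\hat\theta|\le(1+\sqrt e)\sqrt R.$$
Since $(1+\sqrt e)^2<8$, part (a) follows.

For (b), take $(f_0,f_1)=x(-j_0g_0,j_1g_1)$ with $|x|\le a=n^{-1/4}$. Then $\theta=jx$. The Fisher information for $x$ in one window is
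$$\sum_dE\Big[\frac{j_d^2g_d^2\,\mathbb I(D=d)}{1-x^2j_d^2g_d^2}\Big]\le\frac j{1-a^2N^2}.$$
The prior density $a^{-1}\cos^2\{\pi x/(2a)\}$ on $[-a,a]$ has information $\pi^2/a^2\le10\sqrt n$. By the van Trees inequality (Gill and Levit 1995), the Bayes mean squared error for $x$ is at least the reciprocal of the sum of the prior information and the average sample information. Multiplying by $nj^2$ proves (b). ∎

### A.2 Proof of Proposition 1

**Step 1. Two products.** Call a treatment history *compatible* if it can be completed to a path with $h=d$. Positivity and backward induction show that $C_t>0$ exactly when $\bar Z_t$ is compatible, and that $C_t^->0$ exactly when $\bar Z_{t-1}$ is compatible. In particular, $C_0>0$. Put
$$W=\prod_t\frac{C_t}{C_t^-},\qquad g=\prod_t\frac{C_{t-1}}{C_t^-}.$$
The $t$th factor of $W$ has mean one given $\mathcal G_t$. The $t$th factor of $g$ is $\mathcal G_t$-measurable and has mean one given $\mathcal F_{t-1}$. Thus $W$ is treatment-driven, $g$ is covariate-driven, and both have mean one.

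**Step 2. Duality.** Off $\{D=d\}$, the first incompatible history contributes a zero factor to $W$. On $\{D=d\}$, the ratio $W/g$ telescopes to $1/C_0$. Therefore
$$W=J_d\,g\,\mathbb I(D=d).$$
By (1), $EW^2=J_dE[Wg]=J_d$, and so $E[g^2\mathbb I(D=d)]=1/J_d$. For any admissible $W'$, (1) also gives $E[W'W]=J_d$. Hence $EW'^2=J_d+E(W'-W)^2$, which proves optimality and uniqueness.

**Step 3. Risk.** Apply Lemma 1 with $\eta=0$ and Lemma 2(b) with $j_d=J_d$. The variables $g$ are bounded because there are finitely many histories. ∎

### A.3 Proof of Proposition 2(a)

We construct a regime under which the treatment path has law $P(\bar Z_m\in\cdot\mid D=d)$, while the law of the covariates given that path changes little.

Fix $d$. At each compatible history $\bar Z_{t-1}$, define
$$f_t(z)=P(Z_t=z\mid\bar Z_{t-1}),\qquad q_t(z)=P(Z_t=z\mid\bar Z_{t-1},D=d),$$
$$\nu_t(v)=P(V_t=v\mid\bar Z_{t-1}),\qquad\delta_t=|q_t(1)-f_t(1)|,\qquad x_t=(\Gamma-1)\delta_t.$$
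At incompatible histories, set $\delta_t=0$ and $\pi_t=e_t$. Functions of $v$ are restricted to the support of $\nu_t$. We write $\operatorname{osc}$ for maximum minus minimum, and $\|\cdot\|$ for the Euclidean norm over $t$ along a fixed treatment path.

**Step 1. Consequences of Part A.** Put
$$\ell_t(z,v)=\frac{e_t(z\mid v)}{f_t(z)},\qquad\psi_t(v)=\sum_zq_t(z)\ell_t(z,v).$$
Both have mean one under $\nu_t$. Since $f_t$ is an average of the $e_t(\cdot\mid v)$, its odds are within a factor $\Gamma$ of each of theirs.

Write $e=e_t(1\mid v)$ and $f=f_t(1)$. If $e\ge f$, then
$$\frac{e-f}{f(1-f)}\le\frac{e(1-f)}{f(1-e)}-1\le\Gamma-1.$$
The case $e<f$ is symmetric. Also $\psi_t-1=\{q_t(1)-f\}(e-f)/\{f(1-f)\}$. Consequently,
$$\ell_t\ge1/\Gamma,\qquad|\psi_t-1|\le x_t.\tag{8}$$

**Step 2. The regime.** Suppose that $\pi_1,\dots,\pi_{t-1}$ have been defined, and that under them $V_t$ given $\bar Z_{t-1}$ has law $\phi_t\nu_t$ with $\phi_t>0$. Initially $\phi_1=1$. Define
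$$1-\varepsilon_t=\min_v\frac{\phi_t(v)}{\psi_t(v)},\qquad\xi_t=\phi_t-(1-\varepsilon_t)\psi_t.$$
Then $0\le\varepsilon_t<1$, and $\xi_t$ is nonnegative with mean $\varepsilon_t$ under $\nu_t$. Set
$$\pi_t(z\mid v)=q_t(z)\,\frac{(1-\varepsilon_t)\ell_t(z,v)+\xi_t(v)}{\phi_t(v)}.$$
These probabilities sum to one over $z$, and their average under $\phi_t\nu_t$ is $q_t(z)$. The regime thus generates the required law of $\bar Z_m$, and $W=\prod_t\pi_t/e_t$ is admissible.

Given $\bar Z_t$, the law of $V_t$ under the design is $\nu_t\ell_t(Z_t,\cdot)$. Under the regime, its density with respect to that law is
$$\phi_t^+(v)=1-\varepsilon_t+\frac{\xi_t(v)}{\ell_t(Z_t,v)}.$$
Passing through $Q_t$ gives
$$\phi_{t+1}(v')=1-\varepsilon_t+\frac{\sum_v\nu_t(v)\xi_t(v)Q_t(v,v')}{\sum_v\nu_t(v)\ell_t(Z_t,v)Q_t(v,v')}.\tag{9}$$
This is positive, so the induction continues.

**Step 3. The distortion is forgotten geometrically.** Put $\kappa=1-1/\Lambda$ and $\varepsilon_0=0$. By Part B, the fraction in (9) lies between $\varepsilon_t/\Lambda$ and $\Lambda\varepsilon_t$. Hence
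$$1-\kappa\varepsilon_{t-1}\le\phi_t\le1+(\Lambda-1)\varepsilon_{t-1}.$$
Together with (8), this gives
$$1-\varepsilon_t\ge\frac{1-\kappa\varepsilon_{t-1}}{1+x_t}.$$
Thus $\varepsilon_t\le\kappa\varepsilon_{t-1}+x_t$, and so $\|\varepsilon\|\le\Lambda\|x\|$.

Next, $(1-\kappa\varepsilon)^{-1}\le1+(\Lambda-1)\varepsilon$ for $\varepsilon\in[0,1]$. The preceding bounds therefore give
$$1+\frac{\xi_t}{1-\varepsilon_t}\le\frac{\phi_t}{1-\varepsilon_t}+x_t\le\{1+(\Lambda-1)\varepsilon_{t-1}\}^2(1+2x_t).$$
Let $\omega_t=\operatorname{osc}\log\phi_t^+$. Using $\ell_t\ge1/\Gamma$ and $\log(1+\Gamma y)\le\Gamma\log(1+y)$ for $y\ge0$, we obtain
$$\omega_t\le\log\Big(1+\frac{\Gamma\max_v\xi_t}{1-\varepsilon_t}\Big)\le2\Gamma\{(\Lambda-1)\varepsilon_{t-1}+x_t\}.$$
Since $\Lambda(\Lambda-1)+1\le\Lambda^2$,
$$\|\omega\|\le2\Gamma(\Gamma-1)\Lambda^2\|\delta\|.\tag{10}$$

**Step 4. Integrating out the covariates.** We have $\pi_t/e_t=(q_t/f_t)\,\phi_t^+(V_t)/\phi_t(V_t)$. With $\phi_{m+1}\equiv1$, it follows that
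$$W=\frac{\mathbb I(D=d)}{P_d}\prod_{t=1}^mL_t,\qquad L_t=\frac{\phi_t^+(V_t)}{\phi_{t+1}(V_{t+1})}.$$
Under the design and for $t<m$, the law of $V_t$ given $(\bar Z_m,V_{t+1},\dots,V_m)$ is proportional to $\nu_t(v)\ell_t(Z_t,v)Q_t(v,V_{t+1})$. By (9), $L_t$ has mean one under this law. Likewise $L_m$ has mean one given $\bar Z_m$. In both cases, $\log L_t$ ranges over an interval of length at most $\omega_t$.

Under this conditional law, the function $s\mapsto\log EL_t^s$ vanishes at $0$ and $1$. Its second derivative is a variance of $\log L_t$, and so is at most $\omega_t^2/4$. The function is therefore at most $s(s-1)\omega_t^2/8$ for $s\ge1$.

Integrate out $V_1,\dots,V_m$ in that order. By (10) and the condition on $s$,
$$E[W^s\mid\bar Z_m]\le P_d^{-s}\,\mathbb I(D=d)\exp(\|\delta\|^2/2).$$

**Step 5. Integrating out the treatments.** At compatible histories, $M_t/M_{t-1}=q_t(Z_t)/f_t(Z_t)$. The standard inequality between Hellinger affinity and total variation gives
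$$\sum_z\sqrt{f_t(z)q_t(z)}\le\sqrt{1-\delta_t^2}\le e^{-\delta_t^2/2}.$$
Thus $\sqrt{M_t}\exp(\frac12\sum_{j\le t}\delta_j^2)$ is a supermartingale in the treatment filtration. It follows that $E[\mathbb I(D=d)e^{\|\delta\|^2/2}]\le\sqrt{P_d}$, and hence $EW^s\le P_d^{1/2-s}$. Lemma 1 gives (5). ∎

### A.4 Proof of Proposition 2(b)

We use the following form of Birkhoff's (1957) theorem. If a positive stochastic matrix $T$ has all cross-ratios $T_{ij}T_{kl}/(T_{il}T_{kj})$ at most $\Gamma$, then
$$\operatorname{osc}\log(Ty)\le\rho\operatorname{osc}\log y$$
for every positive vector $y$.

**Lemma 3.** *Let $V$ be finite-valued and $Z$ binary. Suppose the odds of $Z$ given $V$ are positive, finite, and vary by a factor of at most $\Gamma$. Let $s>1$ and $p=1-s\rho^2>0$. For every nonzero function $y\ge0$,*
$$E\big[E\{y(Z)\mid V\}^{1-s}\big]\le\{Ey(Z)^p\}^{(1-s)/p}.$$

*Proof.* By scaling, relabelling and continuity, it suffices to take $y(z)=e^{\lambda z}$ with $\lambda\ge0$. Put $N=E[e^{\lambda Z}\mid V]$ and
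$$F(\lambda)=\frac{\log EN^{1-s}}{1-s}-\frac{\log Ee^{p\lambda Z}}p.$$
We must show that $F\ge0$. We have $F(0)=0$ and
$$F'(\lambda)=\frac{E[Ze^{\lambda Z}N^{-s}]}{E[e^{\lambda Z}N^{-s}]}-\frac{E[Ze^{p\lambda Z}]}{E[e^{p\lambda Z}]}.$$
Both terms are probabilities of $Z=1$ under tilted laws. The difference between their log odds is
$$(1-p)\lambda+\log\frac{E[N^{-s}\mid Z=1]}{E[N^{-s}\mid Z=0]}.$$
Birkhoff's theorem for the matrix $P(z\mid v)$ gives $\operatorname{osc}\log N\le\rho\lambda$. The matrix $P(v\mid z)$ has the same cross-ratios. A second application bounds the last logarithm in absolute value by $s\rho^2\lambda=(1-p)\lambda$. Hence $F'\ge0$. ∎

When $\Lambda=1$, the law of $(V_t,Z_t)$ given $\mathcal F_{t-1}$ depends only on $\bar Z_{t-1}$. Thus $M_t$ is an $(\mathcal F_t)$-martingale. The weight (4) is admissible by the argument of Section A.2.

Let $W^{(t)}$ be its $t$th partial product and let $N_t=E[M_t^{1/p}\mid\mathcal G_t]$. Set $X_t=(W^{(t)})^sM_t^{(1-s)/p}$ if $M_t>0$, and $X_t=0$ otherwise. On $\{M_{t-1}>0\}$,
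$$X_t=(W^{(t-1)})^sM_t^{1/p}N_t^{-s}.$$
Apply Lemma 3 conditionally on $\mathcal F_{t-1}$, with $y(Z_t)=M_t^{1/p}$. This gives
$$E[X_t\mid\mathcal F_{t-1}]=(W^{(t-1)})^sE[N_t^{1-s}\mid\mathcal F_{t-1}]\le X_{t-1}.$$
On $\{M_{t-1}=0\}$, both $X_{t-1}$ and $X_t$ vanish. Hence $EW_d^s=EX_m\le X_0=P_d^{-(s-1)/p}$. Lemma 1 gives (5). ∎

### A.5 Proof of Proposition 3

**Step 1. A Brownian limit.** The pairs $(a_t,b_t)$ are bounded martingale differences, and $E[a_tb_t\mid\mathcal F_{t-1}]=0$. By the ergodic theorem, the time averages of their conditional variances converge to $\sigma_V^2$ and $\sigma_Z^2$. Under these conditions, the martingale functional central limit theorem (Ethier and Kurtz 1986, Theorem 7.1.4) gives
$$\Big(\frac{\sum_{t\le m\tau}a_t}{\sigma_V\sqrt m},\ \frac{\sum_{t\le m\tau}b_t}{\sigma_Z\sqrt m}\Big)_{0\le\tau\le1}\Rightarrow(B^V,B^Z),\tag{11}$$
where $B^V$ and $B^Z$ are independent standard Brownian motions.

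Let $B=\sqrt r\,B^V+\sqrt{1-r}\,B^Z$. By (6), $D$ converges jointly with (11) to $D^*=\mathbb I(B_1\ge c)$. Write $P_d^*=P(D^*=d)$, so that $P_0^*=\Phi(c)$ and $P_1^*=\Phi(-c)$.

**Step 2. Returning to finite windows.**

**Lemma 4.** *Let $\xi=E\xi+\int_0^1\alpha\,dB^V$, where $\alpha$ is square-integrable and predictable for the filtration of $(B^V,B^Z)$. Suppose $|\xi|\le N$. Then there are covariate-driven variables $\xi_m$ with*
$$E\xi_m=E\xi,\qquad|\xi_m|\le N+2,\qquad(\xi_m,D)\Rightarrow(\xi,D^*).$$
*The same holds for integrals against $B^Z$, with treatment-driven $\xi_m$.*

*Proof.* Fix $\eta>0$. Consider step integrands whose coefficients are bounded continuous functions of finitely many past values of $(B^V,B^Z)$. They are dense among square-integrable predictable integrands. Choose one, $\alpha'$, such that $\xi'=E\xi+\int\alpha'\,dB^V$ satisfies $E(\xi'-\xi)^2\le\eta^2$.

Replace the Brownian motions in $\xi'$ by the processes in (11). This yields
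$$\xi_m'=E\xi+\sum_{t\le m}\beta_ta_t,$$
where $\beta_t$ is $\mathcal F_{t-1}$-measurable and uniformly $O(m^{-1/2})$. The variable $\xi_m'$ is covariate-driven, its second moment is bounded in $m$, and $(\xi_m',D)\Rightarrow(\xi',D^*)$. Hence
$$\limsup_mE(|\xi_m'|-N)_+\le\eta.$$

Let $S_t=E\xi+\sum_{j\le t}\beta_ja_j$, and stop it when $|S_t|$ first exceeds $N+1$. By Doob's inequality for the submartingale $(|S_t|-N)_+$, stopping occurs with probability at most $\eta+o(1)$. The stopped variable is covariate-driven, has the same mean, and is bounded by $N+2$ for large $m$. Now let $\eta\to0$ sufficiently slowly with $m$. For integrals against $B^Z$, replace $a_t$ by $b_t$. ∎

The variables $\xi_m$ are uniformly bounded. Expectations of continuous functions of $(\xi_m,D)$ therefore converge.

**Step 3. Two supermartingales.** Let $\varphi:\mathbb R\to[\epsilon,1]$ be Lipschitz, where $\epsilon>0$, and put $H_\tau=E[\varphi(B_1)\mid B_\tau]$. Then $dH=\gamma H\,dB$ with $\gamma$ bounded. For $p\in(0,1]$, define $w$ and $g$ by $w_0=g_0=1$ and
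$$dw=\frac{\sqrt{1-r}}p\,\gamma w\,dB^Z,\qquad dg=-\frac{\sqrt r}p\,\gamma g\,dB^V.$$
Both are positive martingales with moments of all orders.

By Itô's formula, the drift of $w^sH^{-(s-1)/p}$, divided by its value, is
$$\frac{(s-1)\gamma^2}{2p^2}\{s(1-r)+(s-1+p)-2s(1-r)\}=\frac{(s-1)\gamma^2}{2p^2}(p-1+sr).$$
The corresponding quantity for $g^2H^{1/p}$ is
$$\frac{\gamma^2}{2p^2}\{2r+(1-p)-4r\}=\frac{\gamma^2}{2p^2}(1-2r-p).$$
Nonnegative local supermartingales are supermartingales. From now on, write $w$, $g$ and $\varphi$ for the terminal values $w_1$, $g_1$ and $\varphi(B_1)$. We obtain
$$E[w^s\varphi^{-(s-1)/p}]\le(E\varphi)^{-(s-1)/p}\qquad\text{if }p=1-sr,\tag{12}$$
$$E[g^2\varphi^{1/p}]\le(E\varphi)^{1/p}\qquad\text{if }p\ge1-2r.\tag{13}$$
Stopping either martingale when it reaches a high level makes it bounded and changes its terminal value arbitrarily little in $L^2$. Lemma 4 applies to the stopped variables.

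**Step 4. Upper bounds.** Take $s\in(1,2]$ with $sr<1$. Put $p=1-sr$ and $A_d=(P_d^*)^{-(s-1)/p}$. Let $I_d$ be the half-line with $\{D^*=d\}=\{B_1\in I_d\}$.

Choose $\varphi=\epsilon$ off $I_d$, and $\varphi=1$ at points of $I_d$ that are at least $\epsilon$ away from $c$. Then $E\varphi\to P_d^*$ as $\epsilon\to0$. By (12),
$$Ew^s\le A_d+o(1),\qquad E[w^s\mathbb I(D^*\ne d)]\le(\epsilon/E\varphi)^{(s-1)/p}\to0.$$
Stop $w$ and apply Lemma 4. For every $\eta>0$ and all large $m$, we obtain treatment-driven variables $W_d$ of mean one with
$$E|W_d|^s\le A_d+\eta,\qquad E[|W_d|\,\mathbb I(D\ne d)]\le\eta.$$
Apply Lemma 1 and let $\eta\to0$. If $r<1/2$, the choice $s=2$ gives $n\overline{\mathcal R}_n\le A_0+A_1$ for every $n$. If $r\ge1/2$, we get
$$\overline{\mathcal R}_n\le8\max_dA_d^{2/s}\,n^{-2(s-1)/s}\qquad\text{for every }s\in(1,1/r).$$
Letting $s\uparrow1/r$ gives $\overline{\mathcal R}_n\le n^{-2(1-r)+o(1)}$.

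**Step 5. The lower bound on the constant.** Take $p=1-2r$ if $r<1/2$, and any $p\in(0,1]$ otherwise. Choose $\varphi=1$ on $I_d$, and $\varphi=\epsilon$ at distance at least $\epsilon$ from $I_d$. By (13), as $\epsilon\to0$,
$$E[g^2\mathbb I(D^*=d)]\le(P_d^*)^{1/p}+o(1).$$
Fix $0<j_d<(P_d^*)^{-1/p}$. Stop $g$ and apply Lemma 4, once for each level $d$. The hypotheses of Lemma 2(b) then hold for all large $m$, with $N$ independent of $m$ and $n$. Hence $\liminf_nn\underline{\mathcal R}_n\ge j_0+j_1$, and therefore
$$\liminf_{n\to\infty}n\underline{\mathcal R}_n\ge(P_0^*)^{-1/p}+(P_1^*)^{-1/p}.$$
This completes (a). If $r\ge1/2$, letting $p\downarrow0$ shows that $n\underline{\mathcal R}_n\to\infty$.

**Step 6. The lower bound on the exponent.** Let $\xi=\mathbb I(B_1^V\le-x)$. By martingale representation, $\xi$ is a constant plus an integral against $B^V$. Lemma 4 gives covariate-driven variables $\xi_m$ with $|\xi_m|\le3$ and mean $\Phi(-x)$. For large $x$,
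$$\lim_mE[\xi_m^2\mathbb I(D=1)]=P(B_1^V\le-x,\ B_1\ge c)\le\exp\Big\{-\frac{x^2}2-\frac{(c+\sqrt r\,x)^2}{2(1-r)}\Big\}.$$
For large $n$, choose $x=x_n>0$ so that the right side equals $1/n$. Then $x_n^2\sim2(1-r)\log n$. Lemma 2(a) applies to $\xi_m/3$ for all large $m$, and gives
$$\underline{\mathcal R}_n\ge\Phi(-x_n)^2/72=n^{-2(1-r)+o(1)}.$$
This completes (b). ∎

### A.6 Proof of Proposition 4

Draw $\bar V_m$ in advance and assign the treatments using fresh randomness. Compare two models. In the first, $Y(\bar z)=0$ for all $\bar z$. In the second,
$$Y(\bar z)=h(\bar z)\,\mathbb I\Big(\sum_tV_t(2z_t-1)<0\Big).$$
Both are sequentially ignorable. In the second, $Y(\bar z)$ is zero when $h(\bar z)=0$ and is Bernoulli$(1/2)$ when $h(\bar z)=1$. Both therefore satisfy the marginal assumption, with $\theta=0$ and $\theta=1/2$ respectively.

Couple the two models through the same covariates and treatments. The variables $V_t(2Z_t-1)$ are independent signs with mean $\rho$. By Chernoff's bound, their sum is negative with probability at most $(1-\rho^2)^{m/2}$. Under the stated condition on $n$, the two samples thus coincide with probability at least $1/2$.

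On that event the two squared errors sum to at least $1/8$. One of the two risks is therefore at least $1/32$. ∎

### A.7 Proof of Proposition 5

We may assume $\Delta<\infty$. Extend $\hat P$ by the true conditional law of $Y$ given $\mathcal F_m$, with $Y=0$ on histories that are impossible under the true design. Put $\tilde\theta_d=\hat E[\hat W_dY]$ and $\tilde\theta=\tilde\theta_1-\tilde\theta_0$.

**Step 1. Concentration about $\tilde\theta$.** The bias and variance calculation in Lemma 1 gives
$$\hat E(\hat\theta-\tilde\theta)^2\le8A^{2/s}n^{-2(s-1)/s}.$$
By successive conditioning, the likelihood ratio of the true sample law to the fitted one has second moment at most $e^\Delta$ under the fitted law. Cauchy–Schwarz gives
$$E|\hat\theta-\tilde\theta|\le\sqrt8\,e^{\Delta/2}A^{1/s}n^{-(s-1)/s}.$$

**Step 2. Distance from $\tilde\theta$ to $\theta$.** Write $\hat W_d=\prod_t\pi_t/\hat e_t$. The true covariate kernels are absolutely continuous with respect to the fitted ones. The regime $\pi$ therefore also ends in $\{D=d\}$ under the true kernels, and $\prod_t\pi_t/e_t$ is admissible for the true design.

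It follows that $\theta_d$ and $\tilde\theta_d$ are means of $Y$ under two laws that differ only in their covariate kernels. By the chain rule, the Kullback–Leibler divergence between these laws is at most $\Delta/n$. Pinsker's inequality gives $|\theta_d-\tilde\theta_d|\le\sqrt{2\Delta/n}$. Summing over $d$ and adding the bound from Step 1 completes the proof. ∎
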